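# A note on the asymptotic normality of the density regression estimate: a short proof and a corrected centering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Dette (2008) studied the smoothed rearrangement of the Nadaraya-Watson estimate of a strictly increasing, once continuously differentiable regression function. We give a short proof of its asymptotic normality at interior points with positive slope. The proof uses one elementary inequality, pointwise second moments and Lindeberg's theorem, and needs no uniform convergence. The errors need only a finite variance, and the bandwidth conditions are weaker than the original ones. If the regression kernel takes negative values, we impose a boundary condition, in place of which the uniform consistency used in the original proof also suffices.

The original limit theorem for the inverse of the estimate is obtained as stated. In the theorem for the estimate itself the centering has to be corrected, as we show by a counterexample. We prove the corrected theorem for all bandwidths admitted originally, and determine exactly when the original centering is valid.

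AMS Subject Classification: 62G05, 62G20

Keywords and Phrases: monotone regression, smoothed rearrangement, Nadaraya-Watson estimate, asymptotic normality

## 1 Introduction

A kernel estimate of an increasing regression function is usually not increasing. The classical remedy combines smoothing with isotonic least squares [see Brunk (1955), Mukerjee (1988) or Mammen (1991)]. Dette, Neumeyer and Pilz (2006) proposed instead to smooth the distribution of the values of the kernel estimate and to take its quantile function. This *density regression estimate* depends on a bandwidth $h_r$ for the regression step and a bandwidth $h_d$ for the density step.

Birke and Dette (2008), henceforth BD, considered a regression function with only one continuous derivative and bandwidths with $h_r=o(h_d)$. Their main result is asymptotic normality at the rate $\sqrt{nh_d}$, first for the inverse of the estimate (their Theorem 3.2) and then for the estimate itself (their Theorem 3.4). Their proof treats a Taylor expansion in three lemmas, using a variance bound of Dette et al. (2006) and the uniform convergence rate of Mack and Silverman (1982). To invert, they prove a further theorem on uniform almost sure convergence of the inverse estimate and its derivative.

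We know of no other proof in this setting. For unsmoothed rearrangements, Chernozhukov, Fernández-Val and Galichon (2010) developed a delta method, which requires a functional limit theorem for the initial estimate. Anevski and Fougères (2019) used local process convergence, and Dette, Kroll and Volgushev (2026) treated flat targets. Luo and Wu (2023) used smoothed rearrangements for simultaneous inference in time series.

The first aim of this note is to remove all uniform convergence from the argument. We bound the linearization error by an inequality that holds for every sample. It localizes the error and takes care of the random denominator at the same time, so that it only remains to take expectations. The inversion is then carried out on the level of events, and no random function is differentiated.

The linear term is that of Dette et al. (2006) and BD. The inversion is the textbook argument for sample quantiles [see Serfling (1980), Section 2.3.3]. Our inequality uses an observation familiar from plug-in classification [see e.g. Audibert and Tsybakov (2007)]: an estimate can cross a threshold only if its error is at least the distance of the target from that threshold.

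The second aim is a correction. Theorem 3.4 of BD does not hold in the stated generality, because the factor $m'(x)$ in its bias terms must be replaced by a suitable deterministic sequence converging to $m'(x)$. The rate and the limiting variance are unaffected. Under the bandwidth conditions of BD, the original statement remains true if the standardized bias is bounded, or if $m'$ is Hölder continuous of order $1/4$. For every smaller order it can fail.

Section 2 recalls the estimate, Section 3 states the results, and Section 4 gives the counterexample. The results of Section 3 are proved in the Appendix. The $L^p$-bound and the uniform convergence theorem of BD are neither used nor reproved.

## 2 The estimate as a quantile function

We observe

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

with design points in $[0,1]$. Given a kernel $K_r$, the Nadaraya-Watson estimate is

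$$\hat m(v)=\frac{1}{nh_r\hat f(v)}\sum_{i=1}^nK_r\Big(\frac{X_i-v}{h_r}\Big)Y_i,\qquad \hat f(v)=\frac1{nh_r}\sum_{i=1}^nK_r\Big(\frac{X_i-v}{h_r}\Big), \tag{2.2}$$

where we put $\hat m(v)=0$ if $\hat f(v)=0$. Let $K_d$ be a symmetric density on $[-1,1]$ with distribution function $G$, and define

$$m_I^{-1}(t)=\int_0^1G\Big(\frac{t-m(v)}{h_d}\Big)dv,\qquad \hat m_I^{-1}(t)=\int_0^1G\Big(\frac{t-\hat m(v)}{h_d}\Big)dv. \tag{2.3}$$

These are continuous distribution functions. Their quantile functions are denoted by $m_I$ and $\hat m_I$, and $\hat m_I$ is the density regression estimate. In particular, for $0<x<1$,

$$\hat m_I(x)\le t\iff \hat m_I^{-1}(t)\ge x. \tag{2.4}$$

The function $m_I^{-1}$ is the distribution function of $m(U)+h_dV$, where $U$ is uniform on $[0,1]$ and $V$ is independent of $U$ with density $K_d$. If $m$ is continuous and strictly increasing, this gives

$$|m_I(x)-m(x)|\le h_d,\qquad m_I^{-1}(t)=\int K_d(u)\,m^{-1}(t-h_du)\,du \tag{2.5}$$

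for $0<x<1$ and $m(0)+h_d\le t\le m(1)-h_d$.

## 3 Asymptotic normality

Write $f_n(v)=\mathrm E\hat f(v)$. We make the following assumptions.

- **(V1)** The $X_i$ are i.i.d. with a positive, Lipschitz continuous density $f$ on $[0,1]$.
- **(V2)** The $\varepsilon_i$ are i.i.d. with mean $0$ and variance $1$, and independent of the design.
- **(V3)** $m\in C^1([0,1])$ is strictly increasing.
- **(V4)** $\sigma$ is positive and continuous on $[0,1]$.
- **(W1)** $K_r$ is bounded, vanishes outside $[-1,1]$ and has integral $1$. Moreover, $\liminf_n\inf_{v\in[0,1]}f_n(v)>0$.
- **(W2)** $K_d$ is a symmetric density which is Lipschitz continuous on $\mathbb R$ and vanishes outside $[-1,1]$.
- **(W3)** $h_d\to0$, $\;h_r=o(h_d)$, $\;nh_r^3=O(1)$ and $nh_r^2h_d\to\infty$.

Conditions (V1)-(V4), (W2) and (W3) follow from their counterparts in BD. The lower bound in (W1) is automatic if $K_r$ is non-negative with support $[-1,1]$, since for $h_r\le1/2$ we then have

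$$f_n\ge(\min f)\,\min\Big\{\int_{-1}^0K_r,\ \int_0^1K_r\Big\}>0.$$

Kernels with negative values are discussed in Remark 3.5.

The bias terms of BD are

$$a_n(t)=\iint K_d(v)K_r(u)\,\frac{m(y_v+h_ru)-m(y_v)}{h_r\,m'(y_v)}\,du\,dv,\qquad b_n(t)=\frac{m_I^{-1}(t)-m^{-1}(t)}{h_d}, \tag{3.1}$$

where $y_v=m^{-1}(t+h_dv)$ (see Remark 3.4 for their notation). We also put $\kappa=\int uK_r(u)\,du$, which vanishes for symmetric kernels. Our first result is Theorem 3.2 of BD.

**Theorem 3.1.** *Assume (V1)-(V4) and (W1)-(W3). If $t=m(x)$ with $x\in(0,1)$ and $m'(x)>0$, then*

$$\sqrt{nh_d}\,\big(\hat m_I^{-1}(t)-m^{-1}(t)+h_ra_n(t)-h_db_n(t)\big)\xrightarrow{\mathcal D}\mathcal N(0,g^2(t)),$$

*where*

$$g^2(t)=\frac{\sigma^2(x)}{f(x)m'(x)}\int K_d^2(u)\,du.$$

The next result is the corrected form of their Theorem 3.4.

**Theorem 3.2.** *Assume (V1)-(V4) and (W1)-(W3). If $x\in(0,1)$ and $m'(x)>0$, then*

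$$\sqrt{nh_d}\,\big(\hat m_I(x)-m_I(x+\kappa h_r)\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2(x)), \tag{3.2}$$

*where*

$$s^2(x)=\frac{\sigma^2(x)m'(x)}{f(x)}\int K_d^2(u)\,du.$$

*Moreover, there is a deterministic sequence $\rho_n\to m'(x)$ such that*

$$\sqrt{nh_d}\,\big(\hat m_I(x)-m(x)-h_ra_n(m(x))\,\rho_n+h_db_n(m(x))\,\rho_n\big)\xrightarrow{\mathcal D}\mathcal N(0,s^2(x)). \tag{3.3}$$

BD state (3.3) with $m'(x)$ in place of $\rho_n$. Whether this is permitted depends only on the deterministic quantities

$$\beta_n=\kappa h_r-h_db_n(m(x)),\qquad \Delta_n=m_I(x+\kappa h_r)-m(x)-m'(x)\beta_n.$$

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, statement (3.3) holds with $m'(x)$ in place of $\rho_n$ if and only if $\sqrt{nh_d}\,\Delta_n\to0$. Each of the following conditions is sufficient:*

*(i) $\sqrt{nh_d}\,\beta_n=O(1)$;*

*(ii) $m'$ is Hölder continuous of order $1/4$ near $x$, and $nh_d^4\to0$.*

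The condition $nh_d^4\to0$ always holds in BD, who assume $nh_d^{3/(1-3\varepsilon)}=O(1)$ for some $\varepsilon\in(0,1/12)$.

**Remark 3.4.** BD denote $a_n$ and $b_n$ by $a_{K_d,K_r}$ and $b_{K_d}$, and express them through the mean value theorem. Thus their formula (A.8) has $u\,m'(y_v+\mu h_ru)$ in place of $\{m(y_v+h_ru)-m(y_v)\}/h_r$. Our results also hold if $\mu$ is read as an arbitrary constant in $[0,1]$, because the only property of $a_n$ they require is (A.5) below. Their formula (A.6) absorbs the factor $h_d$ into $b_{K_d}$, while their theorems display it separately. We follow the theorems.

**Remark 3.5.** BD do not list a boundary condition on $K_r$, but their proof uses uniform consistency of $\hat m$ [their formula (A.12)]. The lower bound in (W1) may be replaced by this property, even in the weak form $\sup_{[0,1]}|\hat m-m|\to0$ in probability.

Indeed, $f_n=f+O(h_r)$ on $[h_r,1-h_r]$, so the bound matters only on the two boundary strips. There $m$ stays away from the levels $t_n\to m(x)$ used in Lemma A.2. By uniform consistency, the two integrands in (2.3) at $t=t_n$ then coincide on the strips with probability tending to one. The proof of that lemma therefore applies with $[h_r,1-h_r]$ in place of $[0,1]$.

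## 4 A counterexample

In the last step of their proof, BD divide by a random derivative and replace it by its limit $1/m'(x)$. The resulting error is multiplied by the standardized bias, which may be unbounded. The following example shows that the product need not tend to zero.

Let $0<\gamma<1/4$ and choose $\alpha$ with $1/4<\alpha<1/(3+4\gamma)$. Take a uniform design, standard normal errors, $\sigma\equiv1$, the Epanechnikov kernel in both steps, and

$$h_r=n^{-1/3},\qquad h_d=n^{-\alpha}.$$

Let $m$ be the restriction to $[0,1]$ of the inverse of

$$t\mapsto\tfrac12+t+t_+^{1+\gamma},\qquad t_+=\max(t,0).$$

All assumptions of BD hold, with $\varepsilon=1/3-\alpha$, and $m'$ is positive and Hölder continuous of order $\gamma$. We have $\kappa=0$, and at $x=1/2$ we have $m(x)=0$ and $m'(x)=1$.

By (2.5), for $t$ near $0$ and large $n$,

$$m_I^{-1}(t)=\tfrac12+t+h_d^{1+\gamma}\psi(t/h_d),\qquad \psi(z)=\int K_d(u)(z-u)_+^{1+\gamma}\,du.$$

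The function $\psi$ is continuously differentiable, with $\psi(0)>0$ and $\psi'(0)>0$. The number $\theta_n=m_I(1/2)$ satisfies $|\theta_n|\le h_d$ and $\theta_n=-h_d^{1+\gamma}\psi(\theta_n/h_d)$. Hence $\theta_n/h_d\sim-\psi(0)h_d^\gamma$. Since $\beta_n=-h_d^{1+\gamma}\psi(0)$, we obtain

$$\Delta_n=h_d^{1+\gamma}\{\psi(0)-\psi(\theta_n/h_d)\}\sim\psi(0)\psi'(0)\,h_d^{1+2\gamma}.$$

The choice of $\alpha$ gives $nh_d^{3+4\gamma}\to\infty$, and so $\sqrt{nh_d}\,\Delta_n\to\infty$. By Corollary 3.3, the conclusion of Theorem 3.4 of BD fails. The proof of the corollary shows that their statistic in fact tends to $+\infty$ in probability.

## References

D. Anevski, A.-L. Fougères (2019). Limit properties of the monotone rearrangement for density and regression function estimation. Bernoulli 25, 549-583.

J.-Y. Audibert, A.B. Tsybakov (2007). Fast learning rates for plug-in classifiers. Ann. Statist. 35, 608-633.

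M. Birke, H. Dette (2008). A note on estimating a smooth monotone regression by combining kernel and density estimates. J. Nonparametr. Stat. 20, 679-691. (Theorem and formula numbers refer to the version of July 3, 2008.)

H.D. Brunk (1955). Maximum likelihood estimates of monotone parameters. Ann. Math. Statist. 26, 607-616.

V. Chernozhukov, I. Fernández-Val, A. Galichon (2010). Quantile and probability curves without crossing. Econometrica 78, 1093-1125.

H. Dette, M. Kroll, S. Volgushev (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

H. Dette, N. Neumeyer, K.F. Pilz (2006). A simple nonparametric estimator of a strictly monotone regression function. Bernoulli 12, 469-490.

T. Luo, W. Wu (2023). Simultaneous inference for monotone and smoothly time-varying functions under complex temporal dynamics. arXiv:2310.02177.

Y.P. Mack, B.W. Silverman (1982). Weak and strong uniform consistency of kernel regression estimates. Z. Wahrsch. Verw. Gebiete 61, 405-415.

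E. Mammen (1991). Estimating a smooth monotone regression function. Ann. Statist. 19, 724-740.

H. Mukerjee (1988). Monotone nonparametric regression. Ann. Statist. 16, 741-750.

R.J. Serfling (1980). Approximation Theorems of Mathematical Statistics. Wiley, New York.

## Appendix

We abbreviate $h=h_d$, $r=h_r$, $K=K_d$, $F=m_I^{-1}$ and $\hat F=\hat m_I^{-1}$. We fix $x\in(0,1)$ with $m'(x)>0$ and write $g=g(m(x))$. Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$.

**Lemma A.1.** *Under (W2) we have, for all real $y,z,\lambda$,*

$$\Big|G\Big(y-\frac z{1+\lambda}\Big)-G(y)+K(y)z\Big|\le C\Big(\frac{z^2}{1+y^2}+\lambda^2\Big). \tag{A.1}$$

*For $\lambda=-1$ the first term on the left may be any number in $[0,1]$.*

**Proof.** First let $\lambda=0$. For $|y|\le2$ use Taylor's formula and the Lipschitz continuity of $K$. For $|y|>2$ we have $K(y)=0$, and $G(y-z)=G(y)$ unless $|z|>|y|/2$. The left side is then at most $4z^2/y^2\le5z^2/(1+y^2)$.

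For general $\lambda$, note that $2K(y)|z\lambda|\le K^2(y)z^2+\lambda^2$ is bounded by the right side of (A.1). If $|\lambda|\le1/2$, apply the first case to $z'=z/(1+\lambda)$, using $|z'|\le2|z|$ and $|z'-z|\le2|z\lambda|$. If $|\lambda|>1/2$, the left side is at most $1+K(y)|z|\le4\lambda^2+2K(y)|z\lambda|$. $\square$

**Lemma A.2.** *Assume (V1)-(V4) and (W1)-(W3). For every deterministic sequence $t_n=m(x)+O(h)$,*

$$\sqrt{nh}\,\big(\hat F(t_n)-F(t_n)+\kappa r\big)\xrightarrow{\mathcal D}\mathcal N(0,g^2).$$

**Proof.** The quotient $(m(v)-m(x))/(v-x)$ extends to a positive continuous function on $[0,1]$. Hence

$$|v-x|\le C|m(v)-m(x)|\le C\big(h+|t_n-m(v)|\big),\qquad v\in[0,1]. \tag{A.2}$$

Define $w(v)=h^{-1}K((t_n-m(v))/h)$ on $[0,1]$ and $w=0$ elsewhere. By (A.2), $w$ vanishes unless $|v-x|\le Ch$. It is bounded by $C/h$, has Lipschitz constant at most $C/h^2$, and satisfies $\int w(v)m'(v)\,dv=1$.

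*Step 1: linearization.* If $\hat f(v)\neq0$, then $\hat m(v)-m(v)=N(v)/(1+D(v))$, where

$$N(v)=\frac1{nrf_n(v)}\sum_{i=1}^nK_r\Big(\frac{X_i-v}r\Big)(Y_i-m(v)),\qquad D(v)=\frac{\hat f(v)}{f_n(v)}-1.$$

Both are averages of $n$ i.i.d. variables with second moments at most $C/r$. Also $\mathrm ED(v)=0$ and $|\mathrm EN(v)|\le Cr$. Since $nr^3=O(1)$,

$$\mathrm EN^2(v)+\mathrm ED^2(v)\le\frac C{nr},\qquad v\in[0,1]. \tag{A.3}$$

Put $S=\int w(v)N(v)\,dv$. Apply Lemma A.1 with $y=(t_n-m(v))/h$, $z=N(v)/h$ and $\lambda=D(v)$, integrate over $v$, and take expectations. By (A.2) and (A.3),

$$\mathrm E\big|\hat F(t_n)-F(t_n)+S\big|\le\frac C{nr}\int_0^1\Big(\frac1{h^2+(v-x)^2}+1\Big)dv\le\frac C{nrh}. \tag{A.4}$$

This is $o((nh)^{-1/2})$, because $nr^2h\to\infty$. It remains to show that $\sqrt{nh}\,(S-\kappa r)\xrightarrow{\mathcal D}\mathcal N(0,g^2)$.

*Step 2: the mean of $S$.* For $v$ in the support of $w$ and $|u|\le1$ we have $f(v+ru)/f_n(v)=1+O(r)$ uniformly. Therefore

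$$\mathrm ES=\iint w(v)K_r(u)\{m(v+ru)-m(v)\}\,du\,dv+O(r^2)=r\,a_n(t_n)+O(r^2).$$

Write the difference in braces as $ru\int_0^1m'(v+\mu ru)\,d\mu$ and shift the variable $v$. This gives

$$a_n(t_n)=\int uK_r(u)\int_0^1\Big[\int w(v-\mu ru)\,m'(v)\,dv\Big]d\mu\,du=\kappa+O(r/h). \tag{A.5}$$

Indeed, the shift changes $w$ by $O(r/h^2)$ on a set of length $O(h)$, so the bracket equals $1+O(r/h)$ uniformly in $\mu\in[0,1]$ and $|u|\le1$. Hence $\mathrm ES=\kappa r+O(r^2/h)$. The error is negligible, since

$$\sqrt{nh}\;r^2/h=\sqrt{nr^3}\,\sqrt{r/h}\to0. \tag{A.6}$$

*Step 3: the fluctuation of $S$.* We have $S=(nh)^{-1}\sum_iZ_i$ with the i.i.d. variables

$$Z_i=\int K_r(u)\,\frac{h\,w(X_i-ru)}{f_n(X_i-ru)}\,\{Y_i-m(X_i-ru)\}\,du,$$

where the integrand is zero wherever $w$ vanishes. Thus $Z_i=0$ outside the event $A_i=\{|X_i-x|\le Ch\}$, which has probability $O(h)$. On $A_i$, uniformly in $|u|\le1$,

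$$hw(X_i-ru)=hw(X_i)+O(r/h),\qquad f_n(X_i-ru)=f(x)+O(h),$$

$$Y_i-m(X_i-ru)=(\sigma(x)+o(1))\,\varepsilon_i+O(r).$$

Consequently $Z_i=\xi_i+\eta_i$, where

$$\xi_i=\frac{\sigma(x)}{f(x)}\,K\Big(\frac{t_n-m(X_i)}h\Big)\varepsilon_i,\qquad |\eta_i|\le o(1)\,(1+|\varepsilon_i|)\,\mathbf 1_{A_i},$$

with a deterministic $o(1)$. As $\mathrm E\eta_1^2=o(h)$, the variance of $(nh)^{-1/2}\sum_i\eta_i$ tends to zero. The $\xi_i$ are centered, and

$$\frac{\mathrm E\xi_1^2}h=\frac{\sigma^2(x)}{f^2(x)}\int K^2(u)\,\frac f{m'}\big(m^{-1}(t_n-hu)\big)\,du\to g^2.$$

For every $\delta>0$, the independence of $X_1$ and $\varepsilon_1$ gives

$$h^{-1}\,\mathrm E\big[\xi_1^2;\ |\xi_1|>\delta\sqrt{nh}\big]\le C\,\mathrm E\big[\varepsilon_1^2;\ C|\varepsilon_1|>\delta\sqrt{nh}\big]\to0.$$

The last two displays are the hypotheses of Lindeberg's theorem for $(nh)^{-1/2}\sum_i\xi_i$. Hence $\sqrt{nh}\,(S-\mathrm ES)\xrightarrow{\mathcal D}\mathcal N(0,g^2)$. $\square$

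**Proof of Theorem 3.1.** Take $t_n=t$ in Lemma A.2. By definition $F(t)=m^{-1}(t)+hb_n(t)$, and by (A.5) and (A.6) we may replace $\kappa$ by $a_n(t)$. $\square$

**Proof of Theorem 3.2.** The function $m^{-1}$ is continuously differentiable near $m(x)$. So (2.5) gives

$$F'(\tau_n)=\int K(u)\,(m^{-1})'(\tau_n-hu)\,du\to\frac1{m'(x)}\qquad\text{whenever }\tau_n\to m(x). \tag{A.7}$$

Let $\theta_n=m_I(x+\kappa r)$. Then $F(\theta_n)=x+\kappa r$, and $\theta_n=m(x)+O(h)$ by (2.5). Fix $z\in\mathbb R$ and put $t_n=\theta_n+z/\sqrt{nh}$. Since (W3) implies $nh^3\to\infty$, we also have $t_n=m(x)+O(h)$. By (A.7),

$$\sqrt{nh}\,\big(F(t_n)-x-\kappa r\big)\to z/m'(x).$$

Now (2.4) and Lemma A.2 yield

$$\begin{aligned}
P\big(\sqrt{nh}\,(\hat m_I(x)-\theta_n)\le z\big)&=P\big(\hat F(t_n)\ge x\big)\\
&=P\Big(\sqrt{nh}\,\big(\hat F(t_n)-F(t_n)+\kappa r\big)\ge-\frac z{m'(x)}+o(1)\Big)\to\Phi\Big(\frac z{m'(x)\,g}\Big),
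\end{aligned}$$

where $\Phi$ is the standard normal distribution function. As $m'(x)g=s(x)$, this proves (3.2).

By the mean value theorem, $\beta_n=F(\theta_n)-F(m(x))=F'(\tau_n)(\theta_n-m(x))$ for some deterministic $\tau_n=m(x)+O(h)$. Put $\rho_n=1/F'(\tau_n)$. Then $\rho_n\to m'(x)$ and

$$\theta_n=m(x)+\rho_n\beta_n. \tag{A.8}$$

Inserting this into (3.2) and replacing $\kappa$ by $a_n(m(x))$ as before gives (3.3). $\square$

**Proof of Corollary 3.3.** By (A.5) and (A.6), the left side of (3.3) with $m'(x)$ in place of $\rho_n$ equals

$$\sqrt{nh}\,(\hat m_I(x)-\theta_n)+\sqrt{nh}\,\Delta_n+o(1).$$

Since $\Delta_n$ is deterministic, the equivalence follows from (3.2). By (A.8) we have $\Delta_n=(\rho_n-m'(x))\beta_n$, so (i) is sufficient.

Under (ii), $(m^{-1})'$ is Hölder continuous of order $1/4$ near $m(x)$. The formula in (A.7) then gives $\rho_n-m'(x)=O(h^{1/4})$, while (2.5) and the symmetry of $K$ give $b_n(m(x))=O(h^{1/4})$. Hence

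$$nh\,\Delta_n^2\le C\big(nr^2h^{3/2}+nh^4\big)=C\big\{(nr^3)^{2/3}(nh^{9/2})^{1/3}+nh^4\big\}\to0.\qquad\square$$
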